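# Multipath Routing with Congestion Tail Bounds for Every Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

In multipath congestion minimization, every source-sink pair of a directed graph must be joined by $k$ edge-disjoint paths. Chekuri and Idleman round a fractional solution of congestion $C\ge1$ to congestion $O(C\log n/\log\log n)$. They obtain $O(C\log d/\log\log d)$ if each $k$-tuple of paths in the fractional solution has at most $d$ edges in total. Since $d\ge k$, this bound grows with $k$ however short the paths are.

We strengthen their theorem. Under the same hypothesis, and with $L=d/k$, we find in expected polynomial time $k$ disjoint paths per pair that satisfy the same bound and have a further property. For every pair and every $\epsilon\in(0,1/2]$, more than $(1-\epsilon)k$ of the pair's paths use only edges of congestion
$$O\!\left(C\cdot\frac{\log(L/\epsilon)}{\log\log(L/\epsilon)}\right),$$
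which depends on neither $k$ nor $n$. For fixed integer $C$ our bound is $(1+o(1))\ln(L/\epsilon)/\ln\ln(L/\epsilon)$, and an integrality gap matches it, including the leading constant. The exceptional paths are unavoidable in general, even for $L=5$. They can be avoided if no pair sends more than $1/(1+\epsilon)$ fractional flow through any edge. We also remove, using randomization, the violation of the edge budget $d$ in the bicriteria algorithm of Chekuri and Idleman.

**Keywords and phrases** multipath routing, congestion minimization, multiroute flows, partial resampling

## 1 Introduction

An instance of congestion minimization is a directed graph $G=(V,E)$ on $n$ nodes together with pairs $(s_1,t_1),\dots,(s_h,t_h)$. We must pick a path for each pair. The congestion of an edge is the number of chosen paths through it, and the objective is the largest congestion of an edge. The randomized rounding of Raghavan and Thompson [16] achieves ratio $O(\log n/\log\log n)$. Chuzhoy et al. [5] proved a matching hardness bound, assuming that NP has no randomized algorithms with running time $n^{O(\log\log n)}$.

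**Several disjoint paths per pair:** A connection survives any $k_i-1$ edge failures if it is given $k_i$ edge-disjoint paths. Srinivasan [17] studied congestion minimization with this requirement when the paths come from a given disjoint collection. Chekuri and Idleman [4] solved the problem without that restriction. They decompose the fractional flow of each pair into $k_i$-tuples of disjoint paths and sample one tuple, which gives ratio $O(\log n/\log\log n)$.

If every tuple has at most $d$ edges, they obtain $O(\log d/\log\log d)$ from the constructive local lemma [13, 8]. The rounding theorem of Harris and Srinivasan [9] also applies, and turns fractional congestion $C\ge\log d$ into $C+O(\sqrt{C\log d})$.

These bounds count the edges of all the paths of a pair together. For $k=n^{0.1}$ paths of constant length, they are no better than the bounds for arbitrary paths. Moreover, when $d$ is imposed as a budget, the algorithm of [4] uses up to $(1+\delta)d$ edges per pair and loses a further factor $1/\delta$ in congestion.

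**Our contribution:** The worst-case ratio in terms of $n$ cannot be lowered, by [5]. We strengthen the rounding theorem by controlling the whole distribution of congestion on the edges of each pair. Given a fractional solution of congestion at most $C$, where $C\ge1$, whose tuples have at most $d$ edges, we find one routing with the following property:

> For every pair and every $D\ge2$, fewer than $d/D$ of the edges used by the pair have congestion above $\Psi(C,D)=O(C\log D/\log\log D)$.

The function $\Psi$ is essentially a Poisson quantile and is defined in Section 2. The case $D=d$ is the theorem of [4]. If every pair asks for $k$ paths and $L=d/k$, the case $D=L/\epsilon$ shows that more than a $1-\epsilon$ fraction of each pair's paths see congestion at most $\Psi(C,L/\epsilon)$. In the example above, 99% of the paths of every pair see congestion $O(C)$. Theorem 3 and Corollary 4 give the formal statements, including a version for unequal demands and lengths.

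We prove three further results.

- If the fractional paths of each pair have average length at most $L$, and no pair sends more than $1/(1+\delta)$ through any edge, then all the paths can be routed with congestion $\Psi(4C,4L/\delta)$ (Section 3.1).
- There is a randomized $O(\log d/\log\log d)$-approximation that respects an edge budget $d$ exactly (Section 3.2).
- The bound $\Psi(C,L/\epsilon)$ is optimal up to a constant factor for all integers $C\ge1$ and $L\ge5$, and up to $1+o(1)$ when $C$ is fixed. Routing all the paths remains $\Omega(\log n/\log\log n)$-hard, under the assumption of [5], when no path in the graph has more than five edges (Section 3.3).

Independent rounding gives a tail bound of this kind for a typical pair. The difficulty is to obtain it for every pair, since the dependency degree in the local lemma grows with $d$ while the failure probability need not fall. We use the partial resampling method of Harris and Srinivasan [9].

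The closest earlier uses of these ideas concern the Santa Claus problem, in which each player must keep a constant fraction of a bundle [7, 8]. Bamas, Garg and Rohwedder [3] charge a conflict between two bundles to the larger one. Li [12] recently bounded such charges by resampling an overcharged bundle together with one conflicting bundle. Up to constants, his argument is the first-moment case of Theorem 3 for $C=1$. We extend this scheme to all factorial moments simultaneously, with the Poisson growth rate $(C+1)^r$. That rate is what gives the tight congestion bounds.

## 2 Background on multiroute flows and Poisson tails

Graphs are directed, $m=|E|$, and $s_i\ne t_i$ for all $i$.

**Multiroute flows:** An *elementary $k$-flow* is a set $F$ of $k$ edge-disjoint paths with a common source and sink. We write $e\in F$ if one of the paths uses $e$, and $|F|$ for the total number of edges. A *routing* consists of an elementary $k_i$-flow $F_i$ from $s_i$ to $t_i$ for each $i$.

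A *fractional routing* $x$ gives each pair a probability distribution $x_i$ on such flows, with an explicitly listed support $\mathcal F_i$. Put $x_{i,e}=\sum_{F\ni e}x_i(F)$. The congestion of $x$ is $\max_e\sum_i x_{i,e}$.

► **Theorem 1** ([10, 1]). *An acyclic $s$-$t$ flow of integer value $k$ that carries at most one unit on each edge is a convex combination of elementary $k$-flows. Such a combination can be computed in polynomial time.*

As shown in [4], a fractional routing of minimum congestion can therefore be found by solving the edge-based linear program, cancelling cycles, and decomposing the flow of each pair.

**The threshold function:** Let $C\ge1$, $D\ge2$ and $\mu=C+1$. Let $r$ be the least positive integer with
$$\prod_{j=1}^{r}\Bigl(1+\frac j\mu\Bigr)>D\mu\,r(r+1)^2, \tag{1}$$
and define $\Psi(C,D)=\lceil\mu\rceil+r$. This function is nondecreasing in both arguments. We read $\log D/\log\log D$ as $1$ when $D<16$.

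► **Lemma 2.** *Let $\Lambda=\ln(\mu D)$. Then*
$$\Psi(C,D)\le\begin{cases}C+O(\sqrt{C\Lambda})&\text{if }\Lambda\le C,\\ O\bigl(\Lambda/\ln(1+\Lambda/C)\bigr)&\text{if }\Lambda\ge C.\end{cases}$$
*In all cases $\Psi(C,D)=O(C\log D/\log\log D)$. For fixed $C$ and $D\to\infty$, we have $\Psi(C,D)\le(1+o(1))\ln D/\ln\ln D$.*

**Proof.** Put $u=\sqrt{\Lambda/\mu}$ and $r=\lceil40\Lambda/\ln(1+u)\rceil$. The inequalities $u/(1+u)\le\ln(1+u)\le u$ give $r/\mu\ge u$ and $r+1\le82\mu\Lambda$. By concavity, the logarithm of the left side of (1) is at least $\frac r2\ln(1+r/\mu)\ge20\Lambda$. Since $\Lambda\ge\ln4$, the logarithm of the right side is at most
$$\Lambda+3\ln(82\mu\Lambda)\le7\Lambda+3\ln82<20\Lambda.$$
Hence $\Psi\le C+2+r$, which gives the two displayed bounds.

They imply $\Psi=O(C+\ln D)$, and this proves the third claim when $C\ge\sqrt{\ln D}$. For smaller $C$, the second displayed bound is $O(\log D/\log\log D)$. The last claim holds because the left side of (1) is at least $r!/\mu^r$. ◀

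The additive term $\sqrt{C\log(CD)}$ at $D=d$ has the same order as that of [9] when $C\le d^{O(1)}$. For larger $C$, the additive bound of [9] on the maximum congestion is smaller.

## 3 Multipath routing via partial resampling

Fix a fractional routing $x$ of congestion at most $C$, where $C\ge1$. Give each flow $F$ in its support an integer *size* $d_F\ge|F|$. We will take either $d_F=|F|$ or one common upper bound.

In a routing $(F_1,\dots,F_h)$, the *rivals* of pair $i$ on an edge $e\in F_i$ are
$$R_i(e)=\{j\ne i:\ e\in F_j,\ d_{F_j}\le d_{F_i}\}.$$
When all sizes are equal, the congestion of $e$ is $|R_i(e)|+1$. Write $(z)_r=z(z-1)\cdots(z-r+1)$ and
$$M_r=r(r+1)^2(C+1)^{r+1}.$$
For comparison, a Poisson variable $Z$ of mean $C+1$ has $\mathbb E[(Z)_r]=(C+1)^r$.

► **Theorem 3.** *In expected polynomial time one can choose $F_i\in\mathcal F_i$ for all $i$ so that*
$$\sum_{e\in F_i}\bigl(|R_i(e)|\bigr)_r\le d_{F_i}M_r\qquad\text{for every pair $i$ and every integer }r\ge1. \tag{2}$$
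*In this routing, for every $i$ and every $D\ge2$, fewer than $d_{F_i}/D$ edges $e\in F_i$ have $|R_i(e)|\ge\Psi(C,D)$.*

We first derive the consequences for paths.

► **Corollary 4.** *Given a fractional routing of congestion at most $C$, where $C\ge1$, each of the following can be found in expected polynomial time.*

*(a) Suppose all $k_i$ equal $k$ and all flows in the support have at most $d$ edges, where $d\ge2$. Put $L=d/k$. There is a routing of congestion at most $\Psi(C,d)$ in which, for every pair and every $\epsilon\in(0,1/2]$, more than $(1-\epsilon)k$ of the pair's paths use only edges of congestion at most $\Psi(C,L/\epsilon)$.*

*(b) For arbitrary demands and lengths, there is a routing with two properties. For every $d\ge2$, the chosen flows with at most $d$ edges together have congestion at most $\Psi(C,d)$. For every $L\ge1$ and $\epsilon\in(0,1/2]$, each pair with $|F_i|\le k_iL$ can keep more than $(1-\epsilon)k_i$ of its paths so that the kept paths together have congestion at most $\Psi(C,L/\epsilon)$.*

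**Proof.** For (a), take $d_F=d$. With $D=d$, Theorem 3 says that no edge has congestion above $\Psi(C,d)$. With $D=L/\epsilon$, fewer than $\epsilon k$ edges of $F_i$ have congestion above $\Psi(C,L/\epsilon)$. Each of them lies on only one path of $F_i$.

For (b), take $d_F=|F|$. If $|F_i|\le d$, then $|R_i(e)|<\Psi(C,d)$ for all $e\in F_i$. Among the flows of size at most $d$ through an edge, a largest one has all the others as rivals. This gives the first property.

For the second, let each pair with $|F_i|\le k_iL$ discard the paths containing an edge with $|R_i(e)|\ge\Psi(C,L/\epsilon)$. It discards fewer than $\epsilon k_i$ paths. On any edge, consider a kept path whose flow is largest. The other kept paths through that edge belong to distinct rivals of its pair, so there are fewer than $\Psi(C,L/\epsilon)$ of them. ◀

In part (a), congestion counts all the chosen paths, including the exceptional ones. Taking $d=m$ in part (b) recovers the general $O(C\log n/\log\log n)$ bound of [4].

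**The rounding algorithm:**

1. Draw $F_i$ from $x_i$, independently for all $i$.
2. While (2) fails, take the lexicographically first violating $(i,r)$. Choose $(e,S)$ uniformly among all choices with $e\in F_i$, $S\subseteq R_i(e)$ and $|S|=r$. Redraw $F_j$ from $x_j$, independently for each $j\in S\cup\{i\}$.

Only values $r<h$ can violate (2). To sample $(e,S)$, choose $e$ with probability proportional to $\binom{|R_i(e)|}{r}$ and then choose $S$ uniformly. Thus an iteration can be carried out efficiently, and it remains to bound the number of iterations.

A *record* is a tuple $\gamma=(i,e,S,(F_j)_{j\in S\cup\{i\}})$ in which $S\neq\emptyset$, $i\notin S$, and every listed flow $F_j\in\mathcal F_j$ satisfies $e\in F_j$ and $d_{F_j}\le d_{F_i}$. Each iteration produces a record, which lists the flows as they were before the redraw. We call $i$ the *leader* of $\gamma$, and say that $\gamma$ *involves* the pairs in $S\cup\{i\}$. With $r=|S|$, define
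$$|\gamma|=r+1,\qquad c(\gamma)=\frac{r!}{d_{F_i}M_r},\qquad w(\gamma)=c(\gamma)\prod_{j\in S\cup\{i\}}x_j(F_j).$$

When $(i,r)$ violates (2), there are more than $d_{F_i}M_r/r!$ choices of $(e,S)$. So, whatever the history, an iteration produces any given record $\gamma$ with probability at most $c(\gamma)$.

► **Lemma 5.** *Let $\alpha=1+1/C$. For every pair $j$,*
$$\sum_{\gamma\text{ involving }j}w(\gamma)\,\alpha^{|\gamma|}\le\alpha-1.$$

**Proof.** For every edge $e$ and integer $p\ge0$ we have $\sum_{|S|=p}\prod_{l\in S}x_{l,e}\le C^p/p!$. Fix $r\ge1$ and consider the records with $|S|=r$.

For those led by $j$, sum first over the flow of $j$, then over $e$, and then over $S$ and its flows. Their total weight is at most
$$\sum_{F\in\mathcal F_j}x_j(F)\,|F|\cdot\frac{C^r}{r!}\cdot\frac{r!}{d_FM_r}\le\frac{C^r}{M_r}.$$

If $j\in S$, the leader's flow has size at least $d_{F_j}$, so $c(\gamma)\le r!/(d_{F_j}M_r)$. Summing over the leader and its flow contributes a factor of at most $C$. These records therefore have total weight at most
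$$\sum_{F\in\mathcal F_j}x_j(F)\,|F|\cdot C\cdot\frac{C^{r-1}}{(r-1)!}\cdot\frac{r!}{d_FM_r}\le\frac{rC^r}{M_r}.$$

In both estimates the size cancels the number of edges. Since $\alpha C=C+1$, the sum in the lemma is at most
$$\sum_{r\ge1}\frac{(r+1)C^r\alpha^{r+1}}{M_r}=\frac1C\sum_{r\ge1}\frac1{r(r+1)}=\alpha-1.\qquad ◀$$

The next proof is the witness argument of [13, 9], written out for our algorithm.

► **Lemma 6.** *The expected number of times that any given pair is redrawn is at most $1/C$.*

**Proof.** The *log* is the sequence of records produced by the algorithm. A *word* is a finite sequence of records, and its weight $w$ is the product of their weights. Write $\sigma\equiv\sigma'$ if one word can be turned into the other by repeatedly swapping adjacent records that involve no common pair. Such swaps preserve the subsequence of records involving any given pair. A word $\omega$ *occurs* if some finite prefix of the log is equivalent to $\omega\omega'$ for some word $\omega'$.

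*Step 1: a fixed word $\omega$ occurs with probability at most $w(\omega)$.* For each pair $j$, draw in advance an infinite list of independent samples from $x_j$, which the algorithm reads in order. If $\omega$ occurs, then its records involving $j$ are the first such records of the log, in the same order. This has two consequences.

- (A) Whenever $\omega$ has a $\nu$th record involving $j$, that record lists the $\nu$th sample of $j$.
- (B) Whenever $\omega$ has a $\nu$th record led by $i$, that record is produced by the $\nu$th iteration led by $i$.

The conditions in (A) concern distinct samples. Their joint probability is the product of all the factors $x_j(F_j)$ in $w(\omega)$.

Now condition on the lists. Call an iteration *designated* if (B) prescribes a record $\gamma$ for it. The leader is determined before $(e,S)$ is chosen, so the history determines whether an iteration is designated and which record is prescribed. Start with $Z=1$. At each designated iteration, multiply $Z$ by $1/c(\gamma)$ if the prescribed record $\gamma$ is produced, and by $0$ otherwise. Then $Z$ is a nonnegative supermartingale, and under (B) it reaches $\prod_{\gamma\in\omega}1/c(\gamma)$. By the maximal inequality, (B) has conditional probability at most $\prod_{\gamma\in\omega}c(\gamma)$. Multiplying the two bounds completes this step.

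*Step 2: a family of words of small total weight.* Let $\mathcal W_j^0$ contain only the empty word. Let $\mathcal W_j^{N+1}$ contain the empty word and all words $\omega_1\cdots\omega_p\gamma$ such that $\gamma$ involves exactly the pairs $j_1<\dots<j_p$, one of these is $j$, and $\omega_a\in\mathcal W_{j_a}^N$ for each $a$.

If every $\mathcal W_l^N$ has total weight at most $\alpha$, then Lemma 5 bounds the total weight of $\mathcal W_j^{N+1}$ by
$$1+\sum_{\gamma\text{ involving }j}w(\gamma)\alpha^{|\gamma|}\le\alpha.$$
The families increase with $N$. Hence the nonempty words of $\mathcal W_j=\bigcup_N\mathcal W_j^N$ have total weight at most $\alpha-1$.

*Step 3: for every word $\sigma$ and pair $j$, we have $\sigma\equiv\omega\sigma'$, where $\omega\in\mathcal W_j$ and no record of $\sigma'$ involves $j$.* We use induction on the length of $\sigma$. If no record involves $j$, take $\omega$ empty. Otherwise write $\sigma=\sigma_0\gamma\tau$, where $\gamma$ is the last record involving $j$, and let $j_1<\dots<j_p$ be the pairs it involves.

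For $a=1,\dots,p$, the induction hypothesis gives $\sigma_{a-1}\equiv\omega_a\sigma_a$, where $\omega_a\in\mathcal W_{j_a}$ and no record of $\sigma_a$ involves $j_a$. Every record of $\sigma_a$ is also a record of $\sigma_{a-1}$, so $\sigma_p$ involves none of $j_1,\dots,j_p$. Therefore
$$\sigma\equiv\omega_1\cdots\omega_p\,\sigma_p\,\gamma\,\tau\equiv(\omega_1\cdots\omega_p\gamma)(\sigma_p\tau),$$
as required.

To finish, apply Step 3 to the log up to the $\nu$th redraw of $j$. It gives a word of $\mathcal W_j$ that occurs and has exactly $\nu$ records involving $j$. Different redraws thus give different nonempty words. By Steps 1 and 2, the expected number of redraws is at most $\alpha-1=1/C$. ◀

**Proof of Theorem 3.** By Lemma 6, the expected number of iterations is at most $h/C$. On termination, (2) holds.

Given $D$, let $r$ be the integer in the definition of $\Psi(C,D)$. If $|R_i(e)|\ge\Psi(C,D)\ge\mu+r$, then (1) gives
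$$\bigl(|R_i(e)|\bigr)_r\ge\prod_{j=1}^r(\mu+j)>DM_r.$$
By (2), fewer than $d_{F_i}/D$ edges of $F_i$ can have this property. ◀

The proof treats flows only as sets of edges and chooses them from the support of $x$. Any restriction satisfied by the support, such as a length bound or a prescribed collection of paths, is preserved.

### 3.1 Routing all paths when the flows have slack

If the constraints $x_{i,e}\le1$ are not tight, we can round a slightly larger flow and discard the exceptional paths.

► **Corollary 7.** *Let $C\ge1$ and $0<\delta\le1$. Suppose we are given $s_i$-$t_i$ flows $f_i$ of value $k_i$ such that, for all $i$ and $e$,*
$$f_{i,e}\le\frac1{1+\delta},\qquad\sum_{e'}f_{i,e'}\le k_iL,\qquad\sum_jf_{j,e}\le C.$$
*Then in expected polynomial time we can find $k_i$ edge-disjoint paths for every pair, with congestion at most $\Psi(4C,4L/\delta)$.*

**Proof.** Let $k_i'=\lfloor(1+\delta)k_i\rfloor$. Scale $f_i$ by $k_i'/k_i$, cancel cycles, and apply Theorem 1. This gives a distribution on elementary $k_i'$-flows whose expected number of edges is at most $k_i'L$. The congestion is at most $2C$.

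Condition each distribution on having at most $2k_i'L$ edges. By Markov's inequality, the congestion is now at most $4C$. Apply Corollary 4(b) with length $2L$ and $\epsilon=\delta/2$. Pair $i$ keeps more than
$$(1-\delta/2)\bigl((1+\delta)k_i-1\bigr)>k_i-1$$
paths, because $(1-\delta/2)(1+\delta)\ge1$. Retain any $k_i$ of them. ◀

### 3.2 Meeting an edge budget exactly

Suppose pair $i$ may use at most $d_i$ edges in total, and that each pair has an elementary $k_i$-flow within its budget. This can be checked by minimum-cost flow. Let $C^*$ be the least congestion of a fractional routing whose support respects the budgets.

Chekuri and Idleman relax the budgets to avoid solving the dual separation problem exactly. An approximate solution of that problem is enough. We obtain one from exact matching, following the general approach of Papadimitriou and Yannakakis [15].

We use the following result of Mulmuley, Vazirani and Vazirani [14]. Given a graph with polynomially bounded nonnegative integer edge weights and a target $W$, a perfect matching of weight exactly $W$, if one exists, can be found in randomized polynomial time with exponentially small failure probability. Their statement is for weights $0$ and $1$, and subdividing edges gives this form.

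► **Theorem 8.** *In randomized polynomial time, with probability at least $1-2^{-n}$, one can find a fractional routing of congestion at most $C^*+1$ whose support respects the budgets. Hence the budgeted problem has a randomized $O(\log d/\log\log d)$-approximation with no budget violation, where $d=\max_id_i$.*

**Proof.** Let $y$ be a probability vector on $E$, and write $y(F)=\sum_{e\in F}y_e$. We first find, for pair $i$, a flow within budget whose price $y(F)$ exceeds the minimum by at most $1/(2h)$. Put
$$\hat y_e=\lfloor2hm\,y_e\rfloor,\qquad g(e)=(m+1)\hat y_e+1.$$

Build a bipartite graph with a copy of $E$ on each side, $k_i$ source nodes on the left, and $k_i$ sink nodes on the right. Join

- left $e$ to right $e$, with weight $0$;
- left $e$ to right $f\ne e$ when the head of $e$ is the tail of $f$, with weight $g(f)$;
- each source node to each right $f$ leaving $s_i$, with weight $g(f)$;
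- each left $e$ entering $t_i$ to each sink node, with weight $0$.

In a perfect matching, let $U$ be the set of edges of $G$ not matched to themselves. This set splits into $k_i$ edge-disjoint $s_i$-$t_i$ trails and some closed trails. The matching has weight $(m+1)\hat y(U)+|U|$. Conversely, every elementary $k_i$-flow arises as such a set $U$.

Try all targets $W\le g(E)$ whose remainder modulo $m+1$ is at most $d_i$, and take the smallest one attained. Shortening the trails to paths gives a flow $F\subseteq U$ within budget. For every flow $F^*$ within budget we have $\hat y(U)\le\hat y(F^*)$, and so
$$y(F)\le\frac{\hat y(U)+m}{2hm}\le y(F^*)+\frac1{2h}.$$
Doing this for all pairs, and averaging over an optimal fractional routing, gives a routing whose edge congestions $\ell_e\le h$ satisfy $\sum_ey_e\ell_e\le C^*+1/2$.

Now use multiplicative weights [2], with $\eta=1/(4h^2)$ and $T=\lceil16h^2\ln(2m)\rceil$ rounds. In round $t$, find such a routing, with congestions $\ell_e^t$, for prices $y_e$ proportional to $\prod_{\tau<t}(1+\eta\ell_e^\tau)$. The sum of these products grows by a factor of at most $1+\eta(C^*+1/2)$ per round. Also $\ln(1+\eta\ell)\ge\eta(\ell-1/4)$ for $0\le\ell\le h$. Thus every edge satisfies
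$$\frac1T\sum_{t=1}^T\ell_e^t\le C^*+\frac34+\frac{\ln m}{\eta T}\le C^*+1.$$

The average of the $T$ routings is the required fractional routing. There are polynomially many matching calls, so a union bound gives the stated probability. Finally, $C^*+1$ is at most twice the integral optimum, and Corollary 4(b) rounds within the support. ◀

### 3.3 Lower bounds

We show that many short disjoint paths can simulate one long path. Take a single-path instance $G$ and a set $X\subseteq E$. Form $G_X$ by deleting $X$ and adding, for each pair $i$:

- new terminals $s_i',t_i'$ and edges $(s_i',s_i)$ and $(t_i,t_i')$;
- for each $e=(u,v)\in X$, new nodes $a_{i,e},b_{i,e}$, an *idle path* $s_i'\to a_{i,e}\to b_{i,e}\to t_i'$, and edges $(u,b_{i,e})$ and $(a_{i,e},v)$.

Each pair $(s_i',t_i')$ asks for $k=|X|+1$ paths. An edge added for pair $j$ either is reachable only from $s_j'$ among the new sources, or leads only to $t_j'$ among the new sinks. No other pair can use it.

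► **Lemma 9.** *For every $s_i$-$t_i$ path $P$ in $G$, some elementary $k$-flow from $s_i'$ to $t_i'$ meets $E\setminus X$ in exactly $P\setminus X$. Conversely, every such elementary flow contains $P\setminus X$ for some $s_i$-$t_i$ path $P$ in $G$, which can be found in polynomial time.*

**Proof.** Break $P$ at each edge $e=(u,v)\in P\cap X$. End the piece before $e$ with $u\to b_{i,e}\to t_i'$, and start the next piece with $s_i'\to a_{i,e}\to v$. Attach $(s_i',s_i)$ to the first piece and $(t_i,t_i')$ to the last. Together with the idle paths for $X\setminus P$, this gives $k$ edge-disjoint paths.

Conversely, $k$ disjoint paths use every edge leaving $s_i'$ and every edge entering $t_i'$. For each $e=(u,v)\in X$, they therefore use both or neither of $(u,b_{i,e})$ and $(a_{i,e},v)$. Take the edges of $E\setminus X$ that they use, and add each $e\in X$ for which they use both. The result is an integral $s_i$-$t_i$ flow of value one in $G$, and it contains the desired path. ◀

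► **Theorem 10.** *(a) Let $C\ge1$, $q\ge2$ and $L\ge5$ be integers, and let $\epsilon\in(0,1/2]$ satisfy $q^{Cq}\le L/(12\epsilon)$. There is an acyclic instance with a common demand $k$, no path longer than $L$, and fractional congestion at most $C$, in which any choice of at least $(1-\epsilon)k$ edge-disjoint paths per pair has congestion at least $Cq$.*

*(b) Unless NP has randomized algorithms with running time $n^{O(\log\log n)}$, multipath congestion minimization is $\Omega(\log n/\log\log n)$-hard to approximate in acyclic graphs with no path longer than five.*

**Proof.** For (a), we start from a nested-interval instance of the kind used for single paths [11, 6]. Let $N=q^{Cq}$, and take the directed line
$$u_1\to v_1\to u_2\to v_2\to\dots\to u_N\to v_N.$$
Identify $1,\dots,N$, in order, with the leaves of a complete $q$-ary tree of depth $Cq$. Let $I_z$ be the interval of leaves below a node $z$. Every internal node $p$ has a pair $(s_p,t_p)$ of new nodes. For each child $z$ of $p$, add edges $(s_p,u_{\min I_z})$ and $(v_{\max I_z},t_p)$.

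Sending $1/q$ along each child's interval gives fractional congestion at most $C$, since each of the $Cq$ levels contributes at most $1/q$ to an edge. On the other hand, every $s_p$-$t_p$ path contains all the edges $(u_j,v_j)$ with $j\in I_z$, for some child $z$ of $p$. In any routing, following these children from the root leads to an edge $(u_j,v_j)$ of congestion $Cq$.

Put $B=\lfloor(L-3)/2\rfloor\ge L/6$, and let $X$ consist of the edges $(v_j,u_{j+1})$ with $j$ divisible by $B$. The graph $G_X$ is acyclic. A path in it has at most $2B-1$ edges on the line and four others, so its length is at most $L$. By Lemma 9, the fractional congestion is at most $C$, while every routing has congestion at least $Cq$.

The demand is $k=\lceil N/B\rceil$. Either $k=1$, or $k<2N/B\le1/\epsilon$. In both cases $\epsilon k<1$, so choosing at least $(1-\epsilon)k$ paths means choosing all $k$.

For (b), take any single-path instance, subdivide each edge into three, and let $X$ contain the first and third parts of every edge. Then $G_X$ is acyclic, has polynomial size, and has no path longer than five. By Lemma 9, solutions of the two instances can be converted into each other without increasing the congestion. The hardness result of [5], stated in the introduction, now applies. ◀

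To compare part (a) with Corollary 4, put $D=L/\epsilon$ and take $q$ as large as permitted. For fixed $C$, this gives $Cq=(1-o(1))\ln D/\ln\ln D$, which matches Lemma 2. Whenever $\ln D$ exceeds a sufficiently large constant times $C$, it gives
$$Cq=\Omega\!\left(\frac{\ln D}{\ln(1+(\ln D)/C)}\right)=\Omega(\Psi(C,D)).$$
In the remaining range $\Psi(C,D)=O(C)$, which is matched by $C$ pairs that must share one edge.

The dependence on $\epsilon$ persists for arbitrarily large demands. Take the construction with $L=5$, which has $k=N$ and fewer than $N$ pairs, and suppose $\epsilon\le N^{-2}$. Join $K$ copies by identifying their corresponding terminals $s_i'$ and $t_i'$, and set every demand to $KN$. If each pair omits at most $\epsilon KN$ paths, then fewer than $K$ paths are omitted in total. Some copy is therefore routed completely and has congestion at least $Cq$.
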